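\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\oomega}{\boldsymbol{\omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{One Event Suffices: A Short Proof of the\\ MisGAN Null Space Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MisGAN learns a generative model from incomplete data after overwriting the
missing entries with a constant. Li, Jiang and Marlin justified this step by
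proving that the null space of the masking operation does not depend on the
constant, and that the masked distribution carries exactly the information in
the observed marginals. However, their proof has to reconstruct all of these
marginals by a recursive elimination. In this paper, we prove both statements
in a few lines by evaluating the masked distribution on a single event.
The argument relies on no earlier result. It also applies to continuous data,
to every real constant, and to filling with random noise.
\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) \citep{goodfellow2014} is trained by
comparing generated samples with real ones. When the real samples are
incomplete, one can hide entries of the generated samples as well and compare
what remains. It is then important to know which properties of the data
distribution this comparison can detect.

An incomplete sample consists of a data vector $\xx\in\R^n$ seen through a mask
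$\mm\in\{0,1\}^n$, with $x_d$ visible when $m_d=1$. We take $\mm$ to be
independent of $\xx$, which \citet{little2014} call missing completely at
random (MCAR). The MisGAN framework of \citet{li2019} writes a constant $\tau$
into every hidden entry, so an entry equal to $\tau$ may be either genuine or
filled in. Their main theorem, proved for data with finitely many values, shows
that this ambiguity loses no information about the data distribution once the
mask distribution is given.

The only earlier proof that we know is the original one
\citep[Appendix~A]{li2019}. It solves for each observed marginal probability by
induction on the number of masks consistent with an outcome. The induction step
forms the meet of those masks, expands an auxiliary marginal over equivalence
classes once for each mask, solves for that marginal, and substitutes back.

The contribution of this paper is a proof in which nothing has to be solved for.
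Suppose that two distributions differ on some coordinates that can be observed
together, and take an event that separates them using as few such coordinates as
possible. A mask that shows all of these coordinates leaves the event unchanged.
Any other mask turns it into an event on fewer coordinates, where the two
distributions agree. The same event therefore separates the masked
distributions, whatever the value of $\tau$.

Our argument is closest in method to work on random walks on semigroups.
Under intersection, masks form a left regular band. \citet{brown2000}, extending
work of \citet{bidigare1999}, showed that walks on such semigroups are
diagonalizable, with partial sums of the weights as eigenvalues.
\citet{steinberg2010} gave a short inductive proof of diagonalizability, whose
Lemma~1 separates the elements that fix a given element from those that strictly
lower its support. Our two kinds of mask are an instance of that separation.
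What we add is the choice of an event on which the second kind contributes zero,
which identifies the null space without any diagonalization. Within generative
modeling, the predecessor of MisGAN is AmbientGAN \citep{bora2018}, which
established unique recovery for particular corruptions such as independent pixel
dropout. The easy implication, that equal observed marginals give equal masked
distributions, is standard; see \citet[Theorem~D.1]{zhong2026} for a recent use.

\section{MisGAN: The masking model}

We recall the setting of \citet{li2019}. For $\tau\in\R$, the masking operator is
\[
  f_\tau(\xx,\mm)=\xx\odot\mm+\tau\bar\mm,
\]
with $\bar\mm=\mathbf 1-\mm$ and $\odot$ the entrywise product. The mask has an
arbitrary fixed distribution $\qq$ on $\{0,1\}^n$. In particular, its entries may
be dependent, and complete observations may never occur. The data discriminator
of MisGAN receives only $f_\tau(\xx,\mm)$.

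Suppose that each feature lies in a finite set $\cP\subset\R$, and put
$\I=\cP^n$. For $\tau\in\cP$, masking acts on distributions over $\I$ through the
transition matrix
\begin{equation}\label{eq:matrix}
  T_{\qq,\tau}(\bt,\bs)=\sum_{\mm:\,f_\tau(\bs,\mm)=\bt}\qq(\mm),
  \qquad \bs,\bt\in\I.
\end{equation}
The true distribution $\pp^*$ is \emph{uniquely recoverable} if it is the only
solution $\pp\in\R^\I$ of
\begin{equation}\label{eq:system}
  T_{\qq,\tau}\pp=T_{\qq,\tau}\pp^*,\qquad \pp\succeq\mathbf 0.
\end{equation}

\section{Theoretical results}

This section concerns two questions: i)~Can one constant $\tau$ be more
informative than another? ii)~Can seeing the mask make recovery possible when it
otherwise is not? All four statements below are due to \citet{li2019} for finite
$\cP$, and we keep their numbering.

The main theorem settles the first question. We prove it in
Appendix~\ref{sec:proof}.

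\begin{theorem}\label{thm:null}
  For every mask distribution $\qq$ and all $\tau,\tau'\in\cP$,
  \[
    \operatorname{Null}(T_{\qq,\tau})=\operatorname{Null}(T_{\qq,\tau'}).
  \]
\end{theorem}

The solutions of \eqref{eq:system} are the non-negative vectors in
$\pp^*+\operatorname{Null}(T_{\qq,\tau})$, so the next statement follows at once.

\begin{corollary}\label{cor:tau}
  If $\pp^*$ is uniquely recoverable for one $\tau\in\cP$, then it is uniquely
  recoverable for every $\tau\in\cP$.
\end{corollary}

The answer to the second question is also negative, as we show in
Appendix~\ref{sec:cor}.

\begin{corollary}\label{cor:mask}
  If \eqref{eq:system} has a solution other than $\pp^*$, then even the joint
  distribution of the masked sample and its mask does not determine $\pp^*$.
\end{corollary}

The last theorem says exactly what matching masked samples enforces. Its proof,
also in Appendix~\ref{sec:proof}, makes no use of finiteness, so we state it for
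arbitrary real data.

\begin{theorem}\label{thm:marginals}
  Fix $\qq$ and $\tau\in\R$, and let $\pp,\pp'$ be probability distributions on
  $\R^n$. The law of $f_\tau(\xx,\mm)$ is the same under $\xx\sim\pp$ and
  $\xx\sim\pp'$ exactly when, for each mask with $\qq(\mm)>0$, the marginals of
  $\pp$ and $\pp'$ on the coordinates $\{d:m_d=1\}$ coincide.
\end{theorem}

\section{Discussion and future work}

We have shown that a discrepancy in the observed marginals, taken on as few
coordinates as possible, survives masking up to a positive factor. The proof uses
little about the filled-in values. Appendix~\ref{sec:noise} shows that they can
be replaced by noise independent of the data, as in the input to the MisGAN
imputer network.

On the other hand, MCAR cannot be weakened to missing at random (MAR), under
which the probability of a mask may depend on the entries that it reveals.
For $\xx\in\{0,1\}^2$, reveal only $x_1$ with probability $x_1/2$, only $x_2$
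with probability $x_2/2$, and both entries otherwise. Let $\pp$ be the point mass
at $(1,1)$ and let $\pp'$ be uniform on $\{(1,0),(0,1)\}$. With $\tau=0$, both
have masked distribution $\pp'$. With $\tau=1$, the outcome $(1,0)$ has
probability $0$ under $\pp$ and $1/4$ under $\pp'$. Hence the null space depends
on $\tau$. It would be interesting to characterize the MAR mechanisms for which
it does not.

\appendix

\section{Proof of Theorem~\ref{thm:null} and Theorem~\ref{thm:marginals}}
\label{sec:proof}

Identify a mask $\mm$ with the set $\{d:m_d=1\}$. Call a set $A$ of coordinates
\emph{observable} if $A\subseteq\mm$ for some mask with $\qq(\mm)>0$. Subsets of
observable sets are observable. An \emph{$A$-event} is a Borel set
$E\subseteq\R^n$ such that whether $\bs\in E$ depends only on $(s_d)_{d\in A}$.
We allow $A=\emptyset$, whose events are $\emptyset$ and $\R^n$.

For $\vv\in\R^\I$, write $\vv(E)=\sum_{\bs\in E\cap\I}\vv(\bs)$. Multiplying
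\eqref{eq:matrix} by $\vv(\bs)$ and summing over $\bs\in\I$ and
$\bt\in E\cap\I$ gives
\begin{equation}\label{eq:T}
  (T_{\qq,\tau}\vv)(E)=\sum_{\mm}\qq(\mm)\,\vv(E_\mm),
  \qquad\text{where } E_\mm=\{\bs\in\R^n: f_\tau(\bs,\mm)\in E\}.
\end{equation}
We use the same formula to define $T_{\qq,\tau}\vv$ for any $\tau\in\R$ and any
finite signed measure $\vv$ on $\R^n$.

\begin{proposition}\label{prop:main}
  $T_{\qq,\tau}\vv=0$ if and only if $\vv(E)=0$ for every observable set $A$ and
  every $A$-event $E$.
\end{proposition}

\begin{proof}
  If the condition holds, every term of \eqref{eq:T} is zero, because $E_\mm$ is
  always an $\mm$-event.

  If it fails, choose an observable set $A$ of least size that has an $A$-event
  $E$ with $\vv(E)\ne0$. Consider any mask $\mm$.
  \begin{itemize}
    \item If $\mm\supseteq A$, masking changes no coordinate in $A$, so
      $E_\mm=E$.
    \item If $\mm\not\supseteq A$, masking overwrites the coordinates in
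      $A\setminus\mm$, so $E_\mm$ is an $(A\cap\mm)$-event. Since $A\cap\mm$ is
      observable and smaller than $A$, we have $\vv(E_\mm)=0$.
  \end{itemize}
  Thus \eqref{eq:T} becomes
  \[
    (T_{\qq,\tau}\vv)(E)=\vv(E)\sum_{\mm\supseteq A}\qq(\mm),
  \]
  which is nonzero because $A$ is observable.
\end{proof}

The condition in Proposition~\ref{prop:main} does not involve $\tau$, which
proves Theorem~\ref{thm:null}.

For Theorem~\ref{thm:marginals}, take $\vv=\pp-\pp'$. Since $\xx$ and $\mm$ are
independent, $T_{\qq,\tau}\vv$ is the difference of the two laws of
$f_\tau(\xx,\mm)$. The condition says that $\pp$ and $\pp'$ agree on all
$\mm$-events whenever $\qq(\mm)>0$, which is the asserted equality of marginals.

\section{Proof of Corollary~\ref{cor:mask}}
\label{sec:cor}

Let $\pp\ne\pp^*$ solve \eqref{eq:system}. Taking $E=\R^n$ in \eqref{eq:T} shows
that $\pp$ has total mass one, so it is a probability distribution. Under $\pp$,
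the probability that the mask is $\mm$ and the masked sample lies in a Borel set
$E$ is $\qq(\mm)\pp(E_\mm)$. As $E_\mm$ is an $\mm$-event,
Proposition~\ref{prop:main} applied to $\pp-\pp^*$ shows that this equals
$\qq(\mm)\pp^*(E_\mm)$. Hence $\pp$ and $\pp^*$ give the same joint distribution.

\section{Filling with noise}
\label{sec:noise}

Let $\oomega\in\R^n$ be random, where the pair $(\mm,\oomega)$ has a fixed law
and is independent of $\xx$. Then Theorem~\ref{thm:marginals} also holds for
$\xx\odot\mm+\oomega\odot\bar\mm$ in place of $f_\tau(\xx,\mm)$.

To see this, put $\vv=\pp-\pp'$ and
$E_{\mm,\oomega}=\{\bs:\bs\odot\mm+\oomega\odot\bar\mm\in E\}$. By independence,
the two probabilities that the filled sample lies in $E$ differ by
$\mathbb E[\vv(E_{\mm,\oomega})]$. If the observed marginals agree, this is zero,
since $E_{\mm,\oomega}$ is an $\mm$-event. Otherwise, choose $A$ and $E$ as in
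the proof of Proposition~\ref{prop:main}. Both cases of that proof apply for each
fixed value of $\oomega$, so the difference is again
$\vv(E)\sum_{\mm\supseteq A}\qq(\mm)\ne0$.

\end{document}
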